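\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[utf8]{inputenc}
\usepackage{cite}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath, amssymb, amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Qdrop}{Q^{\mathrm{drop}}}

\title{\LARGE \bf
A Short Proof of Fixed-Pair Backlog Convergence under Drainability and Step-Size Conditions in Multi-Tenant GPU Cloud Platforms
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
On a shared Graphics Processing Unit (GPU) platform, congestion deters some tenants while others keep submitting work. For a fluid model with fixed price and capacity, Yan, Yorulmaz, Zhou, and Ba\c{s}ar proved that the backlog converges to a unique operating point if capacity exceeds the delay-insensitive demand and a step-size condition holds. We give a shorter, self-contained proof under the same hypotheses. One inequality shows that the backlog eventually stays below each level where the drift is negative and above each level where it is positive. Convergence, existence, and uniqueness follow together, without first constructing an absorbing region or a fixed point and without showing that trajectories are monotone. Under these hypotheses, the argument also tolerates vanishing perturbations of the drift. For the linear delay proxy, a separate calculation gives an explicit geometric rate.
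\end{abstract}

\section{Introduction}
\label{sec:intro}

The demand faced by a multi-tenant Graphics Processing Unit (GPU) platform depends on its own backlog. A longer queue discourages delay-sensitive tenants, which helps the queue to shrink. Delay-insensitive tenants provide no such feedback, so their demand has to be covered by capacity.

Yan, Yorulmaz, Zhou, and Ba\c{s}ar \cite{yan2026} formalize this requirement as a \emph{drainability guardrail}. Their main result \cite[Theorem~1]{yan2026} concerns a fixed price--capacity pair: under the guardrail and a step-size condition, every backlog trajectory converges to the unique operating point. The proof draws on three propositions and three lemmas. It locates the operating point, treating the boundary and interior cases separately. It then builds an invariant interval, proves that trajectories enter it, shows that they are monotone from then on, and identifies their limit.

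We replace these stages by one comparison. Pick any backlog level $q$ at which the drift is negative. Then the excess of the backlog over $q$ shrinks by at least a fixed amount per epoch until it is gone, and it never returns. The same holds for the shortfall below a level at which the drift is positive. Every level but at most one is of these two kinds, so all trajectories have the same limit.

\addvspace{0.5\baselineskip}
\noindent\textbf{Related Work.}\hspace{0.5em}
The closest work is \cite{yan2026}, which contains the only earlier proof for this model that we know. Our ingredients have counterparts there: the shape of the demand map in Proposition~1 and Lemma~1, descent at constant speed to one particular level in Lemma~2, and order preservation in Lemma~3. Our observation is that the descent argument, run at every level and from both sides, proves the whole theorem. Among general methods, Hillam \cite{hillam1975} proves monotone convergence of averaged Lipschitz iterations on an interval, and Khandani \cite{khandani2022} gives a short proof and an extension to the line. As in \cite{yan2026}, these arguments go through monotone trajectories, and uniqueness must be supplied separately. The recursion also has the form of the link-price update that Low and Lapsley \cite{low1999} analyze by gradient projection. Estimates of the type $x_{t+1}\le\max\{x_t-c,q\}$ are classical in stochastic approximation \cite{dvoretzky1956,derman1959}. The reweighting of the metric used for our rate bound comes from Steinsaltz \cite{steinsaltz1999} and Qu, Blanchet, and Glynn \cite{qu2023}. Our proofs invoke no result from these papers.

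\addvspace{0.5\baselineskip}
\noindent\textbf{Contributions.}\hspace{0.5em}
Under the guardrail and the step-size condition of \cite{yan2026}, we obtain the following.
\begin{itemize}
  \item We prove \cite[Theorem~1]{yan2026}, including existence and uniqueness of the operating point, from the sign of the drift and one inequality. The proof covers every delay signal admitted there and is contained in Section~\ref{sec:proof}.
  \item We extend the conclusion to vanishing drift perturbations and, for the linear delay proxy, derive a geometric rate. The main proof does not depend on these additions.
\end{itemize}

\section{Model and Problem Formulation}
\label{sec:model}

We use the fixed-pair model of \cite[Section~III]{yan2026}. The price $P>0$, the capacity $S\ge0$, the per-GPU service rate $\mu>0$, and the epoch length $\Delta>0$ are constants, and we suppress the dependence on $(P,S)$. We write $[x]_+:=\max\{x,0\}$ and $\mathbb R_+:=[0,\infty)$.

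\subsection{Demand Response and Backlog Dynamics}

At backlog $Q\ge0$, tenants observe a delay signal $D(Q)$. Throughout, as in \cite[Proposition~4]{yan2026}, $D$ is continuous, strictly increasing, and unbounded, with $D(0)=0$. The main example is the linear proxy
\begin{equation}
D(Q)=\frac{Q}{S\mu+\epsilon},\qquad \epsilon>0.
\label{eq:linear}
\end{equation}
Tenant type $k\in\{1,\dots,K\}$ has density $\rho_k\ge0$, utility weight $w_k>0$, and delay sensitivity $\delta_k\ge0$. Its submission rate is
\begin{equation}
\lambda_k(Q):=\Big[\frac{w_k}{P+\delta_kD(Q)}-1\Big]_+ .
\label{eq:response}
\end{equation}
With demand $\Lambda:=\sum_k\rho_k\lambda_k$ and \emph{drift} $f:=\Lambda-S\mu$, the backlog evolves by
\begin{equation}
Q_{t+1}=F(Q_t):=\big[Q_t+\Delta f(Q_t)\big]_+ .
\label{eq:recursion}
\end{equation}
An \emph{operating point} is a fixed point of the continuous map $F:\mathbb R_+\to\mathbb R_+$.

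\subsection{Guardrail and Step-Size Condition}

The types with $\delta_k=0$ contribute the constant demand $\Lambda_0:=\sum_{k:\,\delta_k=0}\rho_k[w_k/P-1]_+$. By \eqref{eq:response}, all other types submit nothing once $Q$ reaches
\begin{equation*}
\Qdrop:=\max_{k:\,\delta_k>0}D^{-1}\big([w_k-P]_+/\delta_k\big),
\end{equation*}
where an empty maximum is $0$. This is the drop-out threshold of \cite{yan2026}, which is written there for the proxy \eqref{eq:linear}. The two hypotheses of the theorem are as follows.

\begin{definition}[Drainability guardrail]
The guardrail is the condition
\begin{equation}
\varepsilon:=S\mu-\Lambda_0>0.
\label{eq:guardrail}
\end{equation}
\end{definition}

\begin{assumption}
\label{ass:step}
The demand $\Lambda$ is $L$-Lipschitz on $[0,\Qdrop]$ for some $L$ with $\Delta L\le1$.
\end{assumption}

In \cite[Assumption~1]{yan2026}, this bound is imposed on $[0,\Qdrop+\Delta\Lambda(0)]$, so that assumption implies ours.

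\section{Fixed-Pair Convergence by Level Comparison}
\label{sec:proof}

We first read off the sign of the drift, and then compare the trajectory with an arbitrary level.

\subsection{Sign of the Drift}

\begin{lemma}
\label{lem:sign}
Under \eqref{eq:guardrail}, the drift $f$ is non-increasing and equals $-\varepsilon$ on $[\Qdrop,\infty)$. Moreover, there is $Q^\ast\ge0$ such that $f>0$ on $[0,Q^\ast)$ and $f<0$ on $(Q^\ast,\infty)$.
\end{lemma}
\begin{proof}
We have $f=-\varepsilon+\sum_{k:\,\delta_k>0}\rho_k\lambda_k$. By \eqref{eq:response}, each term of the sum is non-increasing, decreases strictly while it is positive, and vanishes on $[\Qdrop,\infty)$. This gives the first claim. At a zero of $f$ some term is positive, so $f<0$ to the right of that zero. Hence $Q^\ast:=\inf\{q\ge0:f(q)\le0\}$ has the stated property.
\end{proof}

\subsection{Global Convergence}

The next theorem contains both Proposition~4 and Theorem~1 of \cite{yan2026} in the setting of the latter, where the step-size condition holds.

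\begin{theorem}[Global convergence]
\label{thm:main}
Under \eqref{eq:guardrail} and Assumption~\ref{ass:step}, the recursion \eqref{eq:recursion} satisfies $Q_t\to Q^\ast$ for every $Q_0\ge0$, and $Q^\ast$ is its unique operating point. Moreover, $Q^\ast=0$ exactly when $\Lambda(0)\le S\mu$, and otherwise $\Lambda(Q^\ast)=S\mu$.
\end{theorem}
\begin{proof}
The drift is constant from $\Qdrop$ on, so it is $L$-Lipschitz on all of $\mathbb R_+$. Since it is non-increasing and $\Delta L\le1$, the number $\Delta f(Q)-\Delta f(q)$ lies between $0$ and $q-Q$. That is, for all $Q,q\ge0$,
\begin{equation}
\min\{Q,q\}\le Q+\Delta f(Q)-\Delta f(q)\le\max\{Q,q\}.
\label{eq:key}
\end{equation}

Let $q>Q^\ast$, so that $f(q)<0$. By \eqref{eq:key} and $q\ge0$, the sequence $M_t:=\max\{Q_t,q\}$ satisfies
\begin{equation}
M_{t+1}\le\max\{M_t+\Delta f(q),\,q\}.
\label{eq:upper}
\end{equation}
Thus $M_t$ reaches $q$ in finitely many steps and stays there.

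Let $0\le q<Q^\ast$, so that $f(q)>0$. By \eqref{eq:key} and $[x]_+\ge x$, the sequence $m_t:=\min\{Q_t,q\}$ satisfies
\begin{equation}
m_{t+1}\ge\min\{m_t+\Delta f(q),\,q\},
\label{eq:lower}
\end{equation}
so it too reaches $q$ and stays there.

The nonnegative sequence $Q_t$ is therefore eventually at most any level above $Q^\ast$ and at least any level below it, which means $Q_t\to Q^\ast$. Continuity gives $F(Q^\ast)=Q^\ast$. Any operating point is a constant trajectory and hence equals $Q^\ast$. Finally, $F(0)=0$ means $f(0)\le0$, and $F(Q)=Q>0$ means $f(Q)=0$.
\end{proof}

The proof also bounds the transient. For any level $q\ge0$ other than $Q^\ast$, the sequence in \eqref{eq:upper} or \eqref{eq:lower} equals $q$ for all $t\ge|Q_0-q|/(\Delta|f(q)|)$.

\section{Perturbed Drift and Geometric Rate}
\label{sec:more}

The proof of the main theorem is now complete. This section records two additions under the same hypotheses.

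\subsection{Vanishing Perturbations}

A perturbed trajectory may oscillate forever, so an argument based on monotone trajectories does not apply to it directly. Level comparison still does.

\begin{proposition}
\label{prop:perturbed}
Suppose that \eqref{eq:guardrail} and Assumption~\ref{ass:step} hold, that $Q_0\ge0$, and that $Q_{t+1}=[Q_t+\Delta(f(Q_t)+e_t)]_+$ with $e_t\to0$. Then $Q_t\to Q^\ast$.
\end{proposition}
\begin{proof}
By \eqref{eq:key}, the bounds \eqref{eq:upper} and \eqref{eq:lower} hold with $f(q)+e_t$ in place of $f(q)$. For fixed $q\ne Q^\ast$ and large $t$, this number has the sign of $f(q)$ and magnitude at least $|f(q)|/2$. Hence $M_t$, respectively $m_t$, again equals $q$ for all large $t$.
\end{proof}

For the proxy \eqref{eq:linear}, this covers time-varying pairs with $P_t>0$, $S_t\ge0$, and $(P_t,S_t)\to(P,S)$, provided that the limit pair satisfies the two hypotheses. Indeed, the drift is jointly continuous in price, capacity, and backlog, and the drop-out thresholds stay bounded. The drifts therefore converge to $f$ uniformly on $\mathbb R_+$.

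\subsection{Contraction for the Linear Delay Proxy}

At large backlogs $F$ is a translation, so it is not a contraction in the usual distance. For the proxy \eqref{eq:linear}, it becomes one in an exponential coordinate. The calculation below verifies a deterministic case of the weighted contraction condition of \cite{steinsaltz1999,qu2023}.

\begin{proposition}[Geometric rate]
\label{prop:rate}
Suppose that \eqref{eq:linear}, \eqref{eq:guardrail}, and Assumption~\ref{ass:step} hold. Put $b_k:=\delta_k/(w_k(S\mu+\epsilon))$, choose $\beta>0$ with $\beta\le4b_k$ whenever $\delta_k>0$, and let $r:=e^{-\beta\Delta\varepsilon}<1$. Then, for all $Q,q\ge0$,
\begin{equation}
\big|e^{\beta F(Q)}-e^{\beta F(q)}\big|\le r\,\big|e^{\beta Q}-e^{\beta q}\big|.
\label{eq:contraction}
\end{equation}
Consequently, every trajectory of \eqref{eq:recursion} satisfies
\begin{equation*}
|Q_t-Q^\ast|\le \beta^{-1}r^t\,\big|e^{\beta Q_0}-e^{\beta Q^\ast}\big|.
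\end{equation*}
\end{proposition}
\begin{proof}
We differentiate away from the finitely many points at which a type drops out. Let $\delta_k>0$. Where $\lambda_k>0$, we have
\begin{equation*}
\lambda_k'=-b_k(1+\lambda_k)^2\le-4b_k\lambda_k\le-\beta\lambda_k,
\end{equation*}
and elsewhere $\lambda_k'=\lambda_k=0$. Summing with weights $\rho_k$ gives $f'+\beta f\le-\beta\varepsilon$. Also $1+\Delta f'\ge0$, by Assumption~\ref{ass:step} below $\Qdrop$ and because $f'=0$ above it. With $G(Q):=Q+\Delta f(Q)$, the inequality $1+x\le e^x$ yields
\begin{equation*}
0\le\frac{(e^{\beta G})'}{(e^{\beta Q})'}
=(1+\Delta f')\,e^{\beta\Delta f}
\le e^{\Delta(f'+\beta f)}\le r.
\end{equation*}
Integration gives \eqref{eq:contraction} with $G$ in place of $F$. Passing to $e^{\beta F}=\max\{1,e^{\beta G}\}$ cannot increase distances, so \eqref{eq:contraction} holds. For the last claim, iterate with $q=Q^\ast$ and use $\beta|Q-q|\le|e^{\beta Q}-e^{\beta q}|$ on $\mathbb R_+$.
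\end{proof}

The derivation of \eqref{eq:contraction} does not use Section~\ref{sec:proof}. For the linear proxy, Banach's fixed-point theorem in the coordinate $e^{\beta Q}\in[1,\infty)$ thus gives an independent proof of existence, uniqueness, and global convergence.

\section{Conclusion and Future Work}
\label{sec:conclusion}

We have reproved the fixed-pair convergence theorem of \cite{yan2026} under its original hypotheses. The guardrail provides a threshold that separates positive from negative drift, and the step-size condition makes every other level an eventual upper or lower bound for the backlog. Under the same hypotheses, we have shown convergence with vanishing perturbations and, for the linear delay proxy, a geometric rate.

These results do not cover feedback policies whose price and capacity never settle. Since \eqref{eq:key} concerns a single epoch, it may be a useful starting point for that case.

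\end{document}
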